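\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inst}{\rightsquigarrow}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Controlling a Periodic Multiparticle System by One Force:\\
an Exact Criterion, and Small Time for Hardening Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a ring of $n\ge3$ particles with nearest-neighbor interaction, controlled by a force acting on one particle. The potential $\Phi$ is real analytic, bounded below, and tends to $+\infty$ at $+\infty$. Sarychev proved that for generic $\Phi$ the system is globally controllable, with no bound on the transfer time. We replace genericity by an explicit necessary and sufficient condition on $\Phi$ and $n$.

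Our main result concerns potentials for which $\Phi''$ is unbounded and is monotone near $+\infty$ and near $-\infty$. For these, the same condition implies that an unconstrained force steers any state exactly to any other in \emph{any prescribed time}. This applies to the periodic Toda lattice and to every globally controllable ring with polynomial potential. The unboundedness of $\Phi''$ cannot be omitted. The results are stated and proved in Sections~\ref{orb} and~\ref{fast}.
\end{abstract}

\section{Introduction}

Let $\mathcal P_1,\dots,\mathcal P_n$, $n\ge3$, be particles of unit mass on the line, with coordinates $q_k$ and momenta $p_k$. Indices are taken modulo $n$, and each particle interacts with its two neighbors. Putting $r_k=q_k-q_{k+1}$, we write the Hamiltonian as
$$H=\frac12\sum_{k=1}^np_k^2+\sum_{k=1}^n\Phi(r_k).$$
Throughout the paper we assume, as in \cite{Sar2}, that
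\begin{equation}\label{growth}
\Phi:\R\to\R\ \text{ is real analytic},\qquad \inf\Phi>-\infty,\qquad \lim_{y\to+\infty}\Phi(y)=+\infty .
\end{equation}
The standard examples are the Toda potential $e^{2y}$ and the Fermi--Pasta--Ulam (FPU) potential
\begin{equation}\label{fpu}
\Phi(y)=\frac{y^2}2+\alpha\frac{y^3}3+\beta\frac{y^4}4,\qquad\beta>0 .
\end{equation}

A force $u(t)$ is applied to $\mathcal P_1$. With $\phi=\Phi'$, the equations of motion are
\begin{equation}\label{sys}
\dot q_k=p_k,\qquad \dot p_k=\phi(r_{k-1})-\phi(r_k)+\delta_{k1}u(t),\qquad k=1,\dots,n .
\end{equation}
This is the control-affine system $\dot x=f(x)+ug(x)$, $x=(q,p)\in\R^{2n}$, where
$$g=\partial_{p_1},\qquad f=\sum_{k=1}^np_k\partial_{q_k}+\sum_{k=1}^n\bigl(\phi(r_{k-1})-\phi(r_k)\bigr)\partial_{p_k}.$$
Controls are measurable and essentially bounded. Solutions do not blow up, because $\dot H=up_1$ and $\Phi$ is bounded below.

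\begin{definition}
System (\ref{sys}) is globally controllable if any state can be steered to any other in some finite time. It is small-time globally controllable if, for every $T>0$, any state can be steered to any other in time exactly $T$. $\square$
\end{definition}

Sarychev \cite{Sar2}, continuing his work \cite{Sar1} on the open chain, proved that (\ref{sys}) is globally controllable whenever no translate of $\Phi''$ is even or odd. He also exhibited non-controllable rings of three particles. His condition excludes all the potentials (\ref{fpu}), since a quadratic polynomial is even about its vertex. The same restriction arises in the study of polynomial networks by Cuneo and Eckmann \cite{CE}. On the ring, their criterion separates the two neighbors of $\mathcal P_1$ when $\Phi''(y)$ and $\Phi''(-y)$ are not translates of each other. The proof in \cite{Sar2} rests on Poincar\'e recurrence, and so gives no bound on the transfer time.

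We first show that \emph{global controllability fails exactly when $\Phi''$ is even about a point $b$ such that $b=0$ (for even $n$) or $\phi((1-n)b)=\phi(b)$ (for odd $n$)}. In all other cases an arbitrarily small force suffices (Theorem~\ref{crit} in Section~\ref{orb}).

Our main result is that \emph{if $\Phi''$ is unbounded and is monotone near $\pm\infty$, then a globally controllable ring is small-time globally controllable} (Theorem~\ref{main} in Section~\ref{fast}). These are the hardening potentials of the title. If instead $\Phi''$ has distinct finite limits at $\pm\infty$, small-time global controllability fails (Subsection~\ref{slow}).

The difficulty is already visible for the Toda lattice. The particle $\mathcal P_1$ can be moved as fast as we wish, but it pushes each of its neighbors in one direction only. General sufficient conditions for small-time controllability, such as the recent one of Beauchard and Pozzoli \cite{BP}, assume that certain quadratic brackets can be followed rapidly in both directions. Here one of these brackets is $\phi''(r_1)\partial_{p_2}-\phi''(r_n)\partial_{p_n}$ modulo $g$, and for the Toda lattice its coefficients never change sign.

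We deal with this by making $\mathcal P_1$ oscillate rapidly with large amplitude, so that it exerts a high pressure on both ends of the chain $\mathcal P_2,\dots,\mathcal P_n$. The compressed chain is stiff, and by varying the two end forces we bring it exactly to rest in a short time. Reversing time, we can also reach any target from this state of rest. A different argument applies when $\mathcal P_1$ can both push and pull strongly.

Several ingredients come from earlier work. The limiting motions of Subsection~\ref{lim} are a form of Lie saturation \cite{Jur}, used also in \cite{Sar2,BP}. Passing through a distant state where control is easier is in the spirit of Coron's return method \cite{Cor}. Pinning an end of the chain by a bounded feedback appears in \cite{Sar1}. Proving energy dissipation in a chain by high-energy rescaling follows an idea of Rey-Bellet and Thomas \cite{RT}, although our potentials need not be asymptotically homogeneous.

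\section{Orbits and a criterion of global controllability}\label{orb}

Let $\mathcal A_x^{\le T}$ be the set attainable from $x$ in time at most $T$. The pair $\{f,g\}$ is \emph{bracket generating} if the values of the fields of $\mathrm{Lie}\{f,g\}$ span the tangent space at every point. We use three classical facts about analytic systems $\dot x=f+ug$ on a connected manifold; see \cite{AS,Bo,Jur}.
\begin{itemize}
\item \emph{Nagano's theorem.} Each orbit is a connected immersed analytic submanifold, whose tangent spaces are the evaluations of $\mathrm{Lie}\{f,g\}$.
\item \emph{Krener's theorem.} If $\{f,g\}$ is bracket generating, then $\mathcal A_x^{\le T}$ has nonempty interior for all $x$ and all $T>0$. So does the set of points from which $x$ is attainable in time at most $T$.
\item \emph{The Bonnard--Lobry theorem.} If $\{f,g\}$ is bracket generating, and $f$ is complete and has a dense set of recurrent points, then for each $\varepsilon>0$ the system is globally controllable with $|u|\le\varepsilon$.
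\end{itemize}

\begin{definition}\label{exc}
A number $b$ is a center of $\Phi$ if $\lambda\mapsto\Phi''(b+\lambda)$ is even, or equivalently if
$$\phi(b+\lambda)+\phi(b-\lambda)=2\phi(b)\qquad\text{for all }\lambda .$$
The pair $(\Phi,n)$ is exceptional if $n$ is even and $0$ is a center, or if $n$ is odd and some center $b$ satisfies $\phi((1-n)b)=\phi(b)$. $\square$
\end{definition}

\begin{thm}\label{crit}
Let $n\ge3$ and let $\Phi$ satisfy (\ref{growth}). The following are equivalent:
\begin{itemize}
\item[(i)] $(\Phi,n)$ is not exceptional;
\item[(ii)] $\{f,g\}$ is bracket generating;
\item[(iii)] for every $\varepsilon>0$, system (\ref{sys}) is globally controllable with $|u|\le\varepsilon$;
\item[(iv)] system (\ref{sys}) is globally controllable. $\square$
\end{itemize}
\end{thm}

Clearly (iii) implies (iv). The next three subsections prove (iv)$\Rightarrow$(i), (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iii).

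\subsection{Invariant planes of exceptional systems}

We pair off the particles symmetrically with respect to $\mathcal P_1$. Put $m=\lfloor n/2\rfloor$, $k^*=n+1-k$, and
$$d_k=q_{k+1}-q_{k^*},\qquad D_k=\phi(r_k)+\phi(r_{k^*}).$$
Then $d_0=0$ and, whatever the control,
\begin{equation}\label{dk}
r_k+r_{k^*}=d_{k-1}-d_k,\qquad \ddot d_k=D_k-D_{k+1}\qquad(1\le k\le n-1).
\end{equation}
On the far side of the ring we have
\begin{equation}\label{far}
d_m=0\quad\text{if }n=2m,\qquad D_{m+1}=2\phi(d_m)\quad\text{if }n=2m+1 .
\end{equation}

Let $(\Phi,n)$ be exceptional, with center $b$ as in Definition~\ref{exc}, so that $b=0$ for even $n$. Consider the proper affine subspace
$$\Pi_b:\quad d_k=-2kb,\quad p_{k+1}=p_{k^*}\qquad(1\le k<n/2).$$
On $\Pi_b$ we have $d_k=-2kb$ for $0\le k\le m$, and hence $D_1=\dots=D_m=2\phi(b)$. For odd $n$ also $D_{m+1}=2\phi((1-n)b)=2\phi(b)$. By (\ref{dk}), both $f$ and $g$ are tangent to $\Pi_b$. No trajectory leaves $\Pi_b$, so (iv) fails. For $n=3$ this is the example of \cite[Subsection 2.2]{Sar2}.

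\subsection{Orbits of nonexceptional systems}

If $\phi'$ is constant, then $(\Phi,n)$ is exceptional with $b=0$. We therefore assume in this subsection that $\phi'$ is not constant.

\begin{lemma}\label{centers}
(a) If the functions $\lambda\mapsto\phi'(s+\lambda)$ and $\lambda\mapsto\phi'(s-\lambda)$ are linearly dependent, then $s$ is a center. (b) The centers form a discrete set, on which $\phi$ is injective. $\square$
\end{lemma}

{\it Proof.} (a) Neither function vanishes identically, so $\phi'(s+\lambda)=c\phi'(s-\lambda)$ for a constant $c$. Replacing $\lambda$ by $-\lambda$ gives $c^2=1$. If $c=-1$, the even function $\Phi(s+\lambda)+\Phi(s-\lambda)$ has zero second derivative and is constant, contrary to (\ref{growth}).

(b) For two distinct centers $b,b'$ we have
$$\phi(y+2(b'-b))=\phi(y)+2(\phi(b')-\phi(b)).$$
Thus $2(b'-b)$ is a period of the nonconstant function $\phi'$, and cannot be arbitrarily small. If $\phi(b)=\phi(b')$, then $\phi$ is periodic. In that case $\Phi$ is the sum of a linear and a periodic function, again contrary to (\ref{growth}). $\square$

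\medskip
Suppose that (ii) fails, so that some orbit $\mathcal O$ has dimension less than $2n$. We show that $(\Phi,n)$ is exceptional.

We work on a nonempty open subset $U$ of $\mathcal O$, which will be shrunk finitely many times, and call a vector field \emph{tangent} if it is tangent to $\mathcal O$ on $U$. Tangent fields are closed under brackets and under linear combinations with smooth coefficients. We have
\begin{equation}\label{br}
\begin{aligned}
{}[\partial_{p_k},f]&=\partial_{q_k},\\
[\partial_{q_k},f]&=\phi'(r_k)(\partial_{p_{k+1}}-\partial_{p_k})+\phi'(r_{k-1})(\partial_{p_{k-1}}-\partial_{p_k}).
\end{aligned}
\end{equation}
The zeros of $\phi'$ are isolated. So if some tangent field $Z$ satisfies $Zr_k=1$, we may shrink $U$ and divide by $\phi'(r_k)$.

By (\ref{br}), the fields $\partial_{p_1}$, $\partial_{q_1}$ and $Y=\phi'(r_1)\partial_{p_2}+\phi'(r_n)\partial_{p_n}$ are tangent on all of $\mathcal O$, as are the derivatives $\partial_{q_1}^iY$, $i\ge0$. Suppose these derivatives span a plane at some point of $\mathcal O$. Then $\partial_{p_2}$ is tangent near that point, and (\ref{br}) gives in turn $\partial_{q_2},\partial_{p_3},\partial_{q_3},\dots,\partial_{q_n}$. This contradicts $\dim\mathcal O<2n$.

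Hence, by analyticity and Lemma~\ref{centers}(a), $(r_1+r_n)/2$ is a center at every point of $\mathcal O$. Since $\mathcal O$ is connected, it is one fixed center $b$.

Put $A_j=\partial_{p_{j+1}}+\partial_{p_{j^*}}$, so that $A_0=2g$. We prove by induction on $k=1,\dots,m$ that, after shrinking $U$,
\begin{equation}\label{ind}
d_j=-2jb\ \text{ on }U\quad\text{and}\quad A_j\ \text{ is tangent}\qquad(0\le j\le k).
\end{equation}
For $k=1$ this holds because $d_1=-(r_1+r_n)$ and $Y=\phi'(r_1)A_1$ on $\mathcal O$.

Assume (\ref{ind}) for some $k$. Since $f$ is tangent and $d_k$ is constant on $U$, (\ref{dk}) gives
\begin{equation}\label{next}
D_{k+1}=D_k=2\phi(b)\quad\text{on }U .
\end{equation}
Let $k<m$. The tangent field $Z=[A_k,f]=\partial_{q_{k+1}}+\partial_{q_{k^*}}$ satisfies $Zr_{k+1}=1$ and $Zr_{(k+1)^*}=-1$. Following its flow from any point of $U$, we get from (\ref{next})
$$\phi(r_{k+1}+\lambda)+\phi(r_{(k+1)^*}-\lambda)=2\phi(b)$$
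for small $\lambda$, and hence for all $\lambda$. Thus $b'=(r_{k+1}+r_{(k+1)^*})/2$ is a center with $\phi(b')=\phi(b)$. By Lemma~\ref{centers}(b), $b'=b$, and so $d_{k+1}=-2(k+1)b$.

Now $\phi'(r_j)=\phi'(r_{j^*})$ on $U$ for $j=k,k+1$. Therefore
$$[Z,f]=\phi'(r_{k+1})(A_{k+1}-A_k)+\phi'(r_k)(A_{k-1}-A_k)\quad\text{on }U,$$
and $A_{k+1}$ is tangent on a smaller $U$. This completes the induction.

Finally take $k=m$ and use (\ref{far}). For even $n$, (\ref{ind}) gives $b=0$. For odd $n$, (\ref{ind}) and (\ref{next}) give $\phi((1-n)b)=\phi(b)$. In both cases $(\Phi,n)$ is exceptional.

\subsection{Controllability by a small force}

Assume (ii), and let $\one=(1,\dots,1)$. The system commutes with the translations $q\mapsto q+a\one$. It therefore descends to a bracket generating system on the quotient, with coordinates $(r_1,\dots,r_{n-1},p)$.

The sublevel sets of $H$ in the quotient are compact. Indeed, on such a set (\ref{growth}) bounds $|p|$ and bounds each $r_k$ from above, and $\sum r_k=0$ then bounds each $r_k$ from below. The drift has zero divergence, so its recurrent points are dense by Poincar\'e's theorem. By the Bonnard--Lobry theorem, the quotient system is globally controllable with $|u|\le\varepsilon$.

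Thus, with $|u|\le\varepsilon$, every state can be steered to a state of the form $(a\one,0)$ and can be reached from one. It remains to show that
$$\Sigma=\{a:\ (a\one,0)\text{ is attainable from }(0,0)\text{ with }|u|\le\varepsilon\}$$
is all of $\R$. This set is closed under addition. We can steer $(0,0)$ to some $(a_1\one,\one)$, and $(0,\one)$ to some $(a_2\one,0)$. Between these two maneuvers the ring may move freely with unit speed for any length of time. Hence $\Sigma\supset[a_1+a_2,+\infty)$. Using the momentum $-\one$, we find that $\Sigma$ also contains a half-line unbounded below. So $\Sigma=\R$, and Theorem~\ref{crit} is proved. $\square$

\section{Controllability in arbitrarily short time}\label{fast}

In this section we assume, besides (\ref{growth}), that
\begin{equation}\label{mon}
\Phi''\ \text{ is monotone on }(-\infty,-y_0]\text{ and on }[y_0,+\infty)\text{ for some }y_0 .
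\end{equation}
Then the limits $\kappa_\pm=\lim_{y\to\pm\infty}\Phi''(y)$ exist, and $\phi$ is also monotone near $\pm\infty$. Since $\Phi$ is bounded below, $\kappa_\pm\in[0,+\infty]$ and
\begin{equation}\label{half}
\phi\ \text{ is bounded above on }(-\infty,0]\text{ and bounded below on }[0,+\infty).
\end{equation}

\begin{thm}\label{main}
Let $n\ge3$, let $\Phi$ satisfy (\ref{growth}) and (\ref{mon}), and let $\Phi''$ be unbounded, that is, $\max(\kappa_+,\kappa_-)=+\infty$. Then system (\ref{sys}) is small-time globally controllable if and only if $(\Phi,n)$ is not exceptional. $\square$
\end{thm}

\begin{cor}
Let $n\ge3$.
\begin{itemize}
\item[(a)] The periodic Toda lattice is small-time globally controllable by one force.
\item[(b)] For a polynomial potential satisfying (\ref{growth}), global controllability and small-time global controllability are equivalent.
\item[(c)] The FPU ring (\ref{fpu}) is small-time globally controllable if $\alpha\ne0$, and is not globally controllable if $\alpha=0$. $\square$
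\end{itemize}
\end{cor}

Indeed, the Toda potential has no center. A polynomial satisfying (\ref{growth}) is either quadratic, and then exceptional, or meets the assumptions of Theorem~\ref{main}. The only center of (\ref{fpu}) is $b=-\alpha/(3\beta)$, and
$$\phi((1-n)b)-\phi(b)=-nb\bigl(1+(n^2-3)\beta b^2\bigr)$$
vanishes only for $b=0$.

\begin{rem}
The control in Theorem~\ref{main} is bounded, but its size depends on the time and on the two states. $\square$
\end{rem}

\begin{rem}
Theorem~\ref{main} and Proposition~\ref{neg} below decide small-time global controllability for all potentials satisfying (\ref{growth}) and (\ref{mon}), except those with $\kappa_+=\kappa_-<+\infty$. We do not settle that case. $\square$
\end{rem}

The assumptions of Theorem~\ref{main} are in force in Subsections~\ref{lim}--\ref{post}, which contain its proof.

\subsection{Instantaneous transfers}\label{lim}

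\begin{definition}
For $T\ge0$ we write $x\to_Tx'$ if $x'$ lies in the closure of $\mathcal A_x^{\le T'}$ for every $T'>T$. We write $x\inst x'$ for $x\to_0x'$. $\square$
\end{definition}

We use two properties of this relation without further comment (compare \cite[Lemma 2.2]{BP}). If $x\to_Tx'$ and $x'\to_{T'}x''$, then $x\to_{T+T'}x''$, because for a fixed control the endpoint depends continuously on the initial point. If $x\to_{T_i}x_i$ with $T_i\to T$ and $x_i\to x'$, then $x\to_Tx'$.

For fixed $q,p,a\in\R^n$ the free flow satisfies
\begin{equation}\label{flight}
e^{\tau f}(q,p+a/\tau)=(q+a,\,p+a/\tau)+O(\tau),\qquad\tau\to0+ .
\end{equation}
To see this, use $t/\tau$ as time. The initial velocity becomes $a+\tau p$, and the forces are multiplied by $\tau^2$. So the positions stay bounded and end at $q+a+O(\tau)$, while the original momenta change by $O(\tau)$.

\begin{lemma}\label{first}
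If $x$ and $x'$ differ only in $q_1,p_1$, then $x\inst x'$. $\square$
\end{lemma}

{\it Proof.} Let $\be_1,\dots,\be_n$ be the standard basis of $\R^n$. Applying $u=\gamma/\tau$ for time $\tau\to0$, we get $(q,p)\inst(q,p+\gamma\be_1)$ for every $\gamma\in\R$. To change $q_1$ by $\gamma$, add $\gamma/\tau$ to $p_1$, move freely for time $\tau$, subtract $\gamma/\tau$ from $p_1$, and use (\ref{flight}). $\square$

\subsection{Reduction to an open chain with two end forces}

Removing $\mathcal P_1$ leaves a chain with state $z=(q_k,p_k)_{k=2}^n$ and equations
\begin{equation}\label{red}
\dot q_k=p_k,\quad \dot p_k=F_{k-1}-F_k\quad(2\le k\le n),\qquad F_k=\phi(r_k)\quad(2\le k\le n-1).
\end{equation}
We regard the end forces $F_1,F_n$ as inputs. In the ring they are given by
\begin{equation}\label{ends}
(F_1,F_n)=(\phi(s+\lambda),\phi(s-\lambda)),\qquad s=\frac{q_n-q_2}2,\quad\lambda=q_1-\frac{q_2+q_n}2 .
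\end{equation}
Let $K(s)\subset\R^2$ be the convex hull of $\{(\phi(s+\lambda),\phi(s-\lambda)):\lambda\in\R\}$. We call a solution of (\ref{red}) on $[0,T]$ \emph{realizable} if $[0,T]$ splits into finitely many closed intervals, on each of which $(F_1(t),F_n(t))$ is continuous and lies in the interior of $K(s(t))$.

\begin{lemma}\label{relax}
If $z(t)$, $0\le t\le T$, is realizable, then $x\to_Tx'$ for all states $x,x'$ of the ring that project to $z(0),z(T)$ respectively. $\square$
\end{lemma}

{\it Proof.} It is enough to treat one interval of continuity. Let $X_w$ be the vector field (\ref{red}) with the end forces (\ref{ends}) for the constant value $q_1=w$. Suppose an arc of $X_w$ has duration $\tau$. Then any two states over its initial and final points are related by $\to_\tau$. Indeed, we put $\mathcal P_1$ at rest at $w$ by Lemma~\ref{first}, hold it there by $u=\phi(r_1)-\phi(r_n)$, and use Lemma~\ref{first} again at the end.

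An interior point of the convex hull of a set is interior to the convex hull of finitely many of its points, and this persists under small perturbations. By compactness of $[0,T]$, there are therefore $w_1,\dots,w_N$ such that
$$\dot z(t)\in\mathrm{conv}\{X_{w_1}(z(t)),\dots,X_{w_N}(z(t))\}\qquad\text{for all }t .$$
By the relaxation theorem \cite{AS,AC}, a solution of this inclusion is a uniform limit of trajectories with the same initial point that switch finitely many times among the fields $X_{w_i}$. The lemma follows. $\square$

\medskip
To describe the available forces, put $D(s,\lambda)=\phi(s+\lambda)+\phi(s-\lambda)$, an even function of $\lambda$, and
$$S_+=\{s:\ \sup_\lambda D(s,\lambda)=+\infty\},\qquad S_-=\{s:\ \inf_\lambda D(s,\lambda)=-\infty\}.$$

\begin{lemma}\label{cone}
If $s\in S_+$, the interior of $K(s)$ contains every pair with $F_1,F_n>\phi(s)$. If $s\in S_-$, it contains every pair with $F_1,F_n<\phi(s)$. $\square$
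\end{lemma}

{\it Proof.} Let $s\in S_+$. Choose $\lambda_i\to+\infty$ such that $a_i=\phi(s+\lambda_i)$ and $b_i=\phi(s-\lambda_i)$ satisfy $a_i+b_i\to+\infty$. By (\ref{half}), the $b_i$ are bounded above.

The set $K(s)$ contains $(a_i,b_i)$, $(b_i,a_i)$ and their midpoint. So the recession cone of its closure contains $(1,1)$. It also contains a limit direction $(a,b)\ne0$ of the points $(a_i,b_i)$, and $b\le0\le a+b$. Hence it contains $(a,b)-b(1,1)=(a-b,0)$, where $a-b>0$. By symmetry it contains the whole positive quadrant.

Since $(\phi(s),\phi(s))\in K(s)$, and a convex set has the same interior as its closure, the first assertion follows. The second is proved in the same way, using the other half of (\ref{half}). $\square$

\medskip
For $s<s'$ our assumption on $\kappa_\pm$ gives
$$D(s',\lambda)-D(s,\lambda)=\int_s^{s'}\bigl(\phi'(y+\lambda)+\phi'(y-\lambda)\bigr)\,dy\to+\infty\qquad(\lambda\to+\infty).$$
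Thus $s\in S_+$ implies $s'\in S_+$, and $s'\in S_-$ implies $s\in S_-$. Moreover, at least one of $s\in S_-$ and $s'\in S_+$ holds. Consequently
\begin{equation}\label{rays}
\mathrm{int}\,S_+=(b_+,+\infty),\qquad\mathrm{int}\,S_-=(-\infty,b_-),\qquad-\infty\le b_+\le b_-\le+\infty .
\end{equation}
In particular, the open set
$$\Omega=\{x\in\R^{2n}:\ s>b_+\ \text{ or }\ s<b_-\}$$
omits at most one hyperplane $s=\mathrm{const}$.

\begin{prop}\label{two}
If $S_+$ and $S_-$ are both nonempty, then $x\inst x'$ for all $x\in\Omega$ and $x'\in\R^{2n}$. $\square$
\end{prop}

\begin{prop}\label{one}
If $S_+=\R$, then $x\inst x'$ for all $x,x'\in\R^{2n}$. $\square$
\end{prop}

Polynomial potentials fall under the first proposition, and the Toda potential under the second. We prove the propositions in Subsections~\ref{ptwo} and~\ref{pone}, after deducing the theorem from them.

\subsection{Proof of small-time global controllability}

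The necessity in Theorem~\ref{main} follows from Theorem~\ref{crit}. For the sufficiency we first check that
\begin{equation}\label{approx}
x\inst x'\qquad\text{for all }x\in\Omega,\ x'\in\R^{2n}.
\end{equation}
By (\ref{rays}), if neither proposition applies, then $S_-=\R$. In this case $\kappa_-=+\infty$, since otherwise $\kappa_+=+\infty$ and $D(s,\lambda)\to+\infty$. The substitution $(q,p,u)\mapsto(-q,-p,-u)$ replaces $\Phi(y)$ by $\Phi(-y)$. The new potential satisfies the assumptions of Theorem~\ref{main} and has $S_+=\R$, so Proposition~\ref{one} gives (\ref{approx}).

Let $(\Phi,n)$ be nonexceptional. Then $\{f,g\}$ is bracket generating by Theorem~\ref{crit}. Fix two states $x,x'$ and $\tau>0$. By Krener's theorem $\mathcal A_x^{\le\tau}$ has interior points, so it contains a point $x_1\in\Omega$. By the same theorem, $x'$ is attainable in time at most $\tau$ from every point of some nonempty open set. By (\ref{approx}), $\mathcal A_{x_1}^{\le\tau}$ meets this open set. Hence $x'\in\mathcal A_x^{\le3\tau}$.

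To obtain a transfer in time exactly $T$, steer $x$ to the origin in time less than $T/2$, and the origin to $x'$ in time less than $T/2$. The origin is an equilibrium for $u=0$, so we can wait there for the remaining time. $\square$

\subsection{Proof of Proposition~\ref{two}}\label{ptwo}

Let $V_k$ be the span of $\partial_{q_j},\partial_{p_j}$ for $j\in\{n,1,2,\dots,k\}$. We prove by induction on $k=2,\dots,n-1$ that
\begin{equation}\label{Vk}
x\inst x'\qquad\text{whenever }x\in\Omega,\ x'-x\in V_k .
\end{equation}
For $k=n-1$ this is the proposition.

\medskip
{\it The case $k=2$.} Let $x=(q,p)$ have $s>b_+$, and let $\gamma_1,\gamma_2>0$. Apply the end forces $(\gamma_1/\tau,\gamma_2/\tau)$ for time $\tau$. The positions change by $O(\tau)$, so for small $\tau$ this motion is realizable by Lemma~\ref{cone}. Letting $\tau\to0$ in Lemma~\ref{relax}, we obtain the kick
\begin{equation}\label{kick}
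(q,p)\inst(q,p+\gamma_1\be_2-\gamma_2\be_n).
\end{equation}
In the same way, (\ref{kick}) holds when $s<b_-$ and $\gamma_1,\gamma_2<0$.

Now suppose that $s>b_+$ at $q$ and $s<b_-$ at $q+a$, where $a=\gamma_1\be_2-\gamma_2\be_n$ with $\gamma_1,\gamma_2>0$. Let $p'$ differ from $p$ only in the entries $2$ and $n$. Kick by $a/\tau$ and move freely for time $\tau$. For small $\tau$ we arrive in the region $s<b_-$, and the kick by $p'-p-a/\tau$ has the signs allowed there. By (\ref{flight}),
$$(q,p)\inst(q+a,p').$$
So we can jump from $\{s>b_+\}$ to $\{s<b_-\}$, increasing $q_2$ and decreasing $q_n$, with arbitrary final $p_2,p_n$. Likewise we can jump from $\{s<b_-\}$ to $\{s>b_+\}$, decreasing $q_2$ and increasing $q_n$.

From $x\in\Omega$, at most one jump leads into $\{s>b_+\}$. The next jump makes $q_2$ and $-q_n$ as large as we please, and a further one reaches any prescribed $(q_2,q_n)$ with $s>b_+$. Any $(q_2,q_n)$ with $s<b_-$ is reached by one more jump, from a position with $-q_2$ and $q_n$ large. Lemma~\ref{first} and a passage to the closure give (\ref{Vk}) for $k=2$.

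\medskip
{\it The induction step.} Assume (\ref{Vk}) for some $k\le n-2$. Let $\pi$ be the projection onto the coordinates and momenta of $\mathcal P_{k+1},\dots,\mathcal P_{n-1}$. Fix $x=(q,p)\in\Omega$ and $\gamma\ne0$. Since $S_\pm\ne\emptyset$, the function $\phi$ is unbounded above and below. So there is a sequence of numbers $\ell$, with $|\ell|\to\infty$, along which $\tau=\gamma/\phi(\ell)\to0+$.

Let $\mathcal B$ be the closed ball of radius $|\gamma|+1$ about $\pi(x)$. For $\zeta\in\mathcal B$, let $\iota(\zeta)$ be the state with projection $\zeta$, with $q_k=q_{k+1}+\ell$, and with all remaining coordinates as in $x$. For large $|\ell|$ we have $\iota(\mathcal B)\subset\Omega$, because $s$ is unchanged if $k>2$ and $|s|$ is large if $k=2$. The field $X=\pi f\circ\iota$ has the form
$$X=X_0+\phi(\ell)\partial_{p_{k+1}},$$
where $X_0$ does not depend on $\ell$. Hence for small $\tau$ the arc $e^{tX}\pi(x)$, $0\le t\le\tau$, lies in the interior of $\mathcal B$. Its endpoint tends to $\pi(q,p+\gamma\be_{k+1})$ as $\tau\to0$.

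Fix such an $\ell$. For small $h>0$, (\ref{Vk}) gives
$$\iota(\zeta)\to_he^{hf}\iota(\zeta)\inst\iota(\zeta'),\qquad\zeta'=\pi e^{hf}\iota(\zeta)=\zeta+hX(\zeta)+O(h^2),$$
uniformly for $\zeta$ near the arc. This is a convergent one-step scheme for $\dot\zeta=X(\zeta)$. Iterating it $N$ times with $h=\tau/N$ and letting $N\to\infty$, we obtain
$$x\inst\iota(\pi(x))\to_\tau\iota(e^{\tau X}\pi(x)).$$
By (\ref{Vk}) we can then restore $q_k$ to its value in $x$. Letting $\tau\to0$, we conclude that $x\inst(q,p+\gamma\be_{k+1})$.

This holds for all $x\in\Omega$ and all $\gamma$. The set $\Omega$ is open and is defined in terms of $q_2,q_n$ only. So the argument of Lemma~\ref{first} also gives $x\inst(q+\gamma\be_{k+1},p)$, and (\ref{Vk}) follows for $k+1$. $\square$

\subsection{Proof of Proposition~\ref{one}}\label{pone}

We need two lemmas about a chain that is pinned at one end and driven at the other. Let $G_1,\dots,G_{n-1}$ be locally Lipschitz functions. Put $y_1=0$ and $\xi_k=y_k-y_{k+1}$ for $1\le k\le n-1$, and consider
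\begin{equation}\label{pin}
\begin{aligned}
\dot y_k&=p_k&&(2\le k\le n),\\
\dot p_k&=G_{k-1}(\xi_{k-1})-G_k(\xi_k)&&(2\le k\le n-1),\\
\dot p_n&=G_{n-1}(\xi_{n-1})-v .
\end{aligned}
\end{equation}
The energy
$$E=\frac12\sum_{k=2}^np_k^2+\sum_{k=1}^{n-1}W_k(\xi_k),\qquad W_k(\xi)=\int_0^\xi G_k,$$
satisfies $\dot E=-vp_n$. In both lemmas the constants are independent of the particular functions $G_k$.

\begin{lemma}\label{decay}
For each $c\in(0,1)$ there is $\theta=\theta(c,n)\in(0,1)$ with the following property. Suppose that each $G_k$ is nondecreasing on $[-c,c]$, that $G_k(-c)\ge-1$, and that
\begin{equation}\label{sector}
\xi G_k(\xi)\ge c\min(\xi^2,|\xi|)\qquad\text{for all }\xi\in\R .
\end{equation}
Then, under the feedback $v=p_n/4$, $E(0)\le1$ implies $E(1)\le\theta$. $\square$
\end{lemma}

\begin{lemma}\label{local}
There is $\eta=\eta(n)\in(0,1/2)$, and for each $\rho>0$ a neighborhood $\mathcal N=\mathcal N(\rho,n)$ of the origin, with the following property. Suppose that $|G_k(\xi)-\xi|\le\eta|\xi|$ for $|\xi|\le\rho$ and all $k$. Then every state in $\mathcal N$ can be steered to the origin in time $1$ by a continuous control, with $|v|\le1/2$ and all $|\xi_k|\le\rho$ throughout. $\square$
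\end{lemma}

We defer their proofs to Subsection~\ref{post} and proceed in four steps.

\medskip
{\it Step 1: choice of the pressure.} Since $S_+=\R$, we have $\kappa_+=+\infty$; otherwise $\kappa_-=+\infty$ and $D(s,\lambda)\to-\infty$. By (\ref{mon}) and (\ref{half}) there is $R_0>0$ such that $\phi$ and $\phi'$ are positive and nondecreasing on $[R_0,+\infty)$, and $\phi\le\phi(R_0)$ on $(-\infty,R_0]$. For $R>R_0$ put
$$P=\phi(R),\qquad\kappa=\phi'(R).$$
Then $\kappa\to+\infty$ and $P/R\to+\infty$ as $R\to+\infty$.

Let $\eta$ be given by Lemma~\ref{local}. We claim that there are $\rho\in(0,1/2)$ and arbitrarily large $R$ for which
\begin{equation}\label{good}
R-\rho P/\kappa\ge R_0,\qquad|\phi'(R+\xi)-\kappa|\le\eta\kappa\quad\text{for }|\xi|\le\rho P/\kappa .
\end{equation}
Use $\sigma=\log\phi(y)$ as a variable on $[R_0,+\infty)$, and write $\log\phi'(y)=h(\sigma)$. The function $h$ is nondecreasing, and $dy/d\sigma=e^{\sigma-h(\sigma)}$. Fix $\varepsilon>0$ with $e^{4\varepsilon}\le1+\eta$.

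If $h(\sigma+\varepsilon)-h(\sigma-\varepsilon)>4\varepsilon$ for all large $\sigma$, then $h(\sigma)\ge2\sigma-\mathrm{const}$. This would keep $y$ bounded as $\sigma\to+\infty$, which is impossible. So for some arbitrarily large $R$ we have $e^{-4\varepsilon}\le\phi'/\kappa\le e^{4\varepsilon}$ on the interval where $e^{-\varepsilon}P\le\phi\le e^\varepsilon P$. This interval extends at least $\rho P/\kappa$ to each side of $R$, where $\rho=(1-e^{-\varepsilon})e^{-4\varepsilon}$. The claim is proved.

From now on $R$ is large and satisfies (\ref{good}). The constants $\rho,\delta,C_0,c,\theta,s_0$ in this proof do not depend on $R$.

\medskip
{\it Step 2: the compressed chain and its rescalings.} The state
$$z_R:\qquad q_k=-(k-2)R,\quad p_k=0\qquad(2\le k\le n)$$
is an equilibrium of (\ref{red}) for $F_1=F_n=P$. Put $y_k=q_k+(k-2)R$ for $2\le k\le n$. Then $\xi_1=-q_2$, and $\xi_k=r_k-R$ for $k\ge2$. Define
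$$G_1(\xi)=\mathrm{sign}(\xi)\min(\kappa|\xi|,P/2),\qquad G_k(\xi)=\phi(R+\xi)-P\quad(2\le k\le n-1).$$
With the end forces
\begin{equation}\label{forces}
F_1=P+G_1(\xi_1),\qquad F_n=P+v,
\end{equation}
system (\ref{red}) becomes (\ref{pin}).

For all $k$ and $\xi$,
\begin{equation}\label{low}
\mathrm{sign}(\xi)\,G_k(\xi)\ge\frac\rho2\min(\kappa|\xi|,P).
\end{equation}
This is clear for $k=1$. For $k\ge2$ and $|\xi|\le\rho P/\kappa$, the left side is at least $\kappa|\xi|/2$ by (\ref{good}). For larger $|\xi|$ it is at least $\rho P/2$, by the choice of $R_0$.

Given $\mathcal E>0$, we may measure energy in units of $\mathcal E$, force in units of $P$, length in units of $\mathcal E/P$, momentum in units of $\sqrt{\mathcal E}$, and time in units of $\sqrt{\mathcal E}/P$. We call these the \emph{$\mathcal E$-units}. In them, (\ref{pin}) keeps its form, with $G_k$ replaced by
$$G_k^{\mathcal E}(\xi)=P^{-1}G_k(\mathcal E\xi/P).$$
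Put $\mathcal E_*=P^2/\kappa$. Then (\ref{low}) reads
\begin{equation}\label{lowE}
\xi G_k^{\mathcal E}(\xi)\ge\frac\rho2\min\Bigl(\frac{\mathcal E}{\mathcal E_*}\,\xi^2,\ |\xi|\Bigr).
\end{equation}

By (\ref{good}), the functions $G_k^{\mathcal E_*}$ satisfy the hypothesis of Lemma~\ref{local}. By (\ref{lowE}) with $\mathcal E=\mathcal E_*$, there is $\delta=\delta(\rho,n)\in(0,1)$ such that every state with $E\le\delta\mathcal E_*$ lies in $\mathcal N$ when expressed in $\mathcal E_*$-units. Such a state can therefore be steered exactly to $z_R$ in time $\sqrt{\mathcal E_*}/P=\kappa^{-1/2}$. During this motion $|v|\le P/2$ and $r_2,\dots,r_{n-1}\ge R_0$.

\medskip
{\it Step 3: damping.} Fix an initial state $z$ of (\ref{red}). Since $r_2+\dots+r_{n-1}=-2s$, we have
\begin{equation}\label{energy}
E=\frac12\sum_{k=2}^np_k^2+W_1(\xi_1)+\sum_{k=2}^{n-1}\Phi(r_k)+2Ps+(n-2)\bigl(PR-\Phi(R)\bigr),
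\end{equation}
where $0\le W_1(\xi_1)\le P|q_2|/2$. As $\Phi$ is bounded below, the initial energy is at most $\mathcal E_0=C_0PR$, for some $C_0=C_0(z)\ge1$.

Put $c=\min(\rho\delta/2,\,1/(2C_0))$, take $\theta$ from Lemma~\ref{decay}, and let $\mathcal E_i=\theta^i\mathcal E_0$. As long as $\mathcal E_i\ge\delta\mathcal E_*$, the functions $G_k^{\mathcal E_i}$ satisfy the hypotheses of that lemma. Indeed, (\ref{sector}) follows from (\ref{lowE}), and the other two hypotheses are obvious for $k=1$. For $k\ge2$, the interval $[-c,c]$ corresponds to arguments of $\phi$ within $c\mathcal E_i/P\le R/2$ of $R$. There $\phi$ is positive and increasing, provided that $R\ge2R_0$.

Thus the feedback $v=Pp_n/(4\sqrt{\mathcal E_i})$ takes the set $\{E\le\mathcal E_i\}$ into $\{E\le\mathcal E_{i+1}\}$ in time $\sqrt{\mathcal E_i}/P$. Since $|p_n|\le\sqrt{2\mathcal E_i}$, it satisfies $|v|\le P/2$. After finitely many such stages $E\le\delta\mathcal E_*$, and Step 2 completes the transfer to $z_R$. The total time is at most
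\begin{equation}\label{time}
\sum_{i\ge0}\frac{\sqrt{\mathcal E_i}}P+\frac1{\sqrt\kappa}
=\frac{\sqrt{C_0}}{1-\sqrt\theta}\sqrt{\frac R{\phi(R)}}+\frac1{\sqrt{\phi'(R)}},
\end{equation}
which tends to $0$ as $R\to+\infty$.

\medskip
{\it Step 4: realizability and time reversal.} During the damping stages $E$ does not increase. Compare (\ref{energy}) at times $t$ and $0$, and note that its last term cancels. This gives
$$2Ps(t)\le2Ps(0)+\tfrac12P|q_2(0)|+C(z),$$
with $C(z)$ independent of $R$. During the final stage $s=-\frac12(r_2+\dots+r_{n-1})<0$. Hence $s(t)\le s_0$ along the whole motion, for some $s_0=s_0(z)$.

On the other hand, $F_1,F_n\ge P/2$ by (\ref{forces}). By (\ref{half}), $P/2>\sup_{s\le s_0}\phi(s)$ for large $R$. Since $S_+=\R$, Lemma~\ref{cone} shows that the motion from $z$ to $z_R$ is realizable.

If $(q(t),p(t))$ is a realizable solution on $[0,T]$, then so is $(q(T-t),-p(T-t))$. Given a target $z'=(q',p')$, steer both $z$ and $(q',-p')$ to $z_R$ with the same large $R$, and reverse the second motion. The momenta vanish at $z_R$, so the two pieces join into a realizable solution from $z$ to $z'$. By (\ref{time}) its duration can be made arbitrarily small. Lemma~\ref{relax} now gives the proposition. $\square$

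\subsection{Proofs of Lemmas~\ref{decay} and~\ref{local}}\label{post}

{\it Proof of Lemma~\ref{decay}.} Suppose the lemma is false. Then there is a sequence of systems satisfying the hypotheses, and of solutions, with $E(0)\le1$ and $E(1)\to1$. We omit the index of the sequence. Since $\dot E=-p_n^2/4$, we have $E\to1$ uniformly on $[0,1]$, and $p_n\to0$, $v\to0$ in $L^2(0,1)$.

By (\ref{sector}), $W_k(\xi)\ge\max(0,c(|\xi|-1))$. So all $p_k$ and $\xi_k$ are uniformly bounded, and the $\xi_k$ are uniformly Lipschitz. Passing to a subsequence, we may assume that each $\xi_k$ converges uniformly.

We show that all these limits vanish, going down from $k=n-1$ to $k=1$. Write $G_n(\xi_n)$ for $v$. Suppose that $p_{k+1}$ and $G_{k+1}(\xi_{k+1})$ tend to $0$ as distributions on $(0,1)$, which is true for $k=n-1$. Then
\begin{equation}\label{weak}
G_k(\xi_k)=\dot p_{k+1}+G_{k+1}(\xi_{k+1})\to0\qquad\text{as distributions}.
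\end{equation}
If the limit of $\xi_k$ were nonzero somewhere, then on some fixed interval $G_k(\xi_k)$ would eventually have one sign and be bounded away from zero, by (\ref{sector}). This contradicts (\ref{weak}). So $\xi_k\to0$ uniformly. For $k\ge2$ it follows that $p_k=p_{k+1}+\dot\xi_k\to0$ as distributions, and the induction continues. Consequently all $\xi_k$ and all $y_k$ tend to $0$ uniformly.

Fix a smooth $\chi\ge0$ with compact support in $(0,1)$ and $\int\chi\,dt=1$. Eventually $|\xi_k|\le c$, so that $G_k(\xi_k)\ge-1$ and $0\le W_k(\xi_k)\le\xi_kG_k(\xi_k)$. By (\ref{weak}), the integrals
$$\int\chi|G_k(\xi_k)|\,dt\le\int\chi G_k(\xi_k)\,dt+2$$
are bounded. Since $\xi_k\to0$ uniformly, we obtain
$$\int\chi\,\xi_kG_k(\xi_k)\,dt\to0,\qquad\int\chi W_k(\xi_k)\,dt\to0 .$$
Finally, integrate the virial identity
$$\frac d{dt}\sum_{k=2}^ny_kp_k=\sum_{k=2}^np_k^2-\sum_{k=1}^{n-1}\xi_kG_k(\xi_k)-y_nv$$
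against $\chi$. It gives $\int\chi\sum p_k^2\,dt\to0$. Thus $\int\chi E\,dt\to0$, which contradicts $E\to1$. $\square$

\medskip
{\it Proof of Lemma~\ref{local}.} In the coordinates $X=(\xi,p)\in\R^{2n-2}$, system (\ref{pin}) reads
$$\dot X=AX+Bv+h(X).$$
Here $A,B$ correspond to $G_k(\xi)=\xi$, and $|h(X)|\le2\eta|X|$ for $|X|\le\rho$. Replace $h$ by its composition with the radial retraction onto the ball $|X|\le\rho$. The new $h$ is Lipschitz and satisfies the same bound everywhere.

The pair $(A,B)$ is controllable. Indeed, up to sign and modulo their predecessors, the vectors $B,AB,A^2B,\dots$ are $\partial_{p_n},\partial_{y_n},\partial_{p_{n-1}},\dots,\partial_{y_2}$. So there are continuous controls $v_a$, depending linearly on $a\in\R^{2n-2}$, with
$$\int_0^1e^{(1-t)A}Bv_a(t)\,dt=a .$$
Let $X(t)$ be the solution with control $v_a$ and $X(0)=X_0$. For $\eta<1/2$, Gronwall's inequality and the variation of constants formula give
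$$\sup_{[0,1]}(|X|+|v_a|)\le C(|X_0|+|a|),\qquad|X(1)-e^AX_0-a|\le C\eta(|X_0|+|a|),$$
with $C$ depending only on $n$.

Put $L=\|e^A\|+1$ and choose $\eta$ so that $C\eta(1+L)\le1$. Then the continuous map $a\mapsto a-X(1)$ sends the ball $|a|\le L|X_0|$ into itself. By Brouwer's theorem it has a fixed point, and for this value of $a$ we have $X(1)=0$.

Take $\mathcal N=\{X_0:\ C(1+L)|X_0|<\min(\rho,1/2)\}$. For $X_0\in\mathcal N$ we have $|v_a|\le1/2$, and the solution stays in the ball $|X|\le\rho$, where $h$ was not modified. $\square$

\subsection{Potentials with bounded second derivative}\label{slow}

We end by showing that the unboundedness of $\Phi''$ cannot be omitted from Theorem~\ref{main}.

\begin{prop}\label{neg}
Let $n\ge3$, let $\Phi$ satisfy (\ref{growth}), and let $\Phi''$ have distinct finite limits $\kappa_\pm$ at $\pm\infty$. Then system (\ref{sys}) is not small-time globally controllable. $\square$
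\end{prop}

{\it Proof.} Here $c$ and $C$ denote positive constants depending only on $\Phi$ and $n$. The function $\phi$ is globally Lipschitz, and
$$\phi(\lambda)+\phi(-\lambda)=(\kappa_+-\kappa_-)|\lambda|+o(|\lambda|),\qquad|\lambda|\to\infty .$$
With $\nu=\mathrm{sign}(\kappa_+-\kappa_-)$, the end forces (\ref{ends}) therefore satisfy
$$\nu(F_1+F_n)\ge c(|F_1|+|F_n|)-C(1+|s|).$$

Consider any trajectory on $[0,T]$, $T\le1$, starting at the origin, and put
$$\mu=\int_0^T(T-t)(|F_1|+|F_n|)\,dt .$$
Integrating (\ref{red}) twice and using Gronwall's inequality, we get $|q_k(t)|\le C(1+\mu)$ for $2\le k\le n$ and $t\le T$. By (\ref{dk}), $\ddot d_1=F_1+F_n-\phi(r_2)-\phi(r_{n-1})$. Hence
$$\nu d_1(T)\ge c\mu-CT^2(1+\mu)\ge-1$$
as soon as $CT^2\le\min(c,1)$. For such $T$, no state with $\nu(q_2-q_n)<-1$ is attainable from the origin in time $T$. $\square$

\medskip
For example, $\Phi(y)=\int_{-\infty}^y\log(1+e^t)\,dt$ satisfies (\ref{growth}) and (\ref{mon}). Its second derivative increases strictly from $0$ to $1$, so it has no center. For every $n\ge3$ the corresponding ring is globally controllable by Theorem~\ref{crit}, but is not small-time globally controllable.

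\end{document}
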